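\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{aspt}{Assumption}[section]

\def\Prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\M{\mathcal{M}}
\def\Mhat{\widehat{\mathcal{M}}}
\def\Vhat{\widehat{V}}
\def\F{\mathcal{F}}
\def\phat{\hat{p}}
\def\Zhat{\widehat{Z}}
\def\Kt{\widetilde{K}}
\def\dist{\operatorname{dist}}
\def\Lip{\mathrm{Lip}}
\def\WIDM{\mathrm{WIDM}}

\begin{document}

\title{Reaching the minimax rate on $C^2$ manifolds with a weighted inertia diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion model driven by the exact score of $n$ training points can only return one of them. Lyu, Nguyen, Qian and Tong showed that a final inertia update removes this memorization. For a $C^2$ density on a $C^2$ manifold of dimension $d$, their sampler has Wasserstein-1 error $\widetilde O(n^{-2/(d+4)})$ in any ambient dimension. Under the same hypotheses, existing minimax theory gives $n^{-2/(d+2)}$ for $d\ge3$. We keep the hypotheses and the inertia update, and give the training points unequal weights, computed from one linear program. For $d\geq 3$ the error drops to $O\big(n^{-3/(d+4)}+(\log n)^{1+2/d}n^{-2/d}\big)$, still in any ambient dimension. This is minimax optimal for $3\le d\le7$, and optimal up to the logarithm for $d\ge8$. We also determine the minimax rate whenever a $C^s$ density lives on an unknown $C^\beta$ manifold with $\beta\ge 2$, $0<s\le\beta$ and $d\ge3$. It equals $n^{-(s+1)/(2s+d)}+n^{-\beta/d}$, with no logarithm. Earlier results required $s\le\beta-1$.
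\end{abstract}

\section{Introduction}
A generative model receives samples $X_1,\dots,X_n$ of an unknown distribution $p_0$ on $\R^D$ and is asked for more. A diffusion model (DM) \cite{ho,song} produces them by reversing an Ornstein--Uhlenbeck process. If this process starts from $X\sim p_0$, its law $p_t$ at time $t$ is that of
\[
\alpha_tX+\sigma_t\xi,\qquad \alpha_t=e^{-t},\quad \sigma_t^2=1-e^{-2t},\quad \xi\sim\mathcal N(0,I_D).
\]
By the continuity equation, the flow of
\begin{equation}\label{eq:ode}
\frac{d}{dt}Z_t=Z_t+\nabla\log p_{T-t}(Z_t)
\end{equation}
carries $p_T$ to $p_{T-t}$. Sampling is thus reduced to knowing the score $\nabla\log p_t$.

\subsection{Empirical DM and the inertia update}
The empirical DM uses $\phat_0=\frac1n\sum_i\delta_{X_i}$ in place of $p_0$. Its score is explicit, but its flow ends at a training point \cite{pid}. This is called \emph{memorization}. For data on a manifold of dimension $d\ge3$, the resulting Wasserstein-1 error is of order $n^{-1/d}$ \cite{weed}.

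Lyu, Nguyen, Qian and Tong \cite{lyu} stop the flow shortly before the end and finish with one step along the last score. They call this the inertia diffusion model (IDM). For a $C^2$ density on a compact $C^2$ manifold, their main theorem bounds the error of IDM by $\widetilde O(n^{-2/(d+4)})$, uniformly in $D$. This bound beats memorization when $d\ge5$. We ask what the best rate is under these hypotheses, and whether a single inertia update can reach it.

\subsection{Generalization with weighted data}
For a probability vector $w$, let $\phat^w_t=\sum_iw_i\,\mathcal N(\alpha_tX_i,\sigma_t^2I_D)$. Its score is as easy to evaluate as the empirical score. The \emph{weighted inertia diffusion model} (WIDM), given in Algorithm \ref{alg}, runs IDM with this score. The weights are computed once, from the kernels
\[
k_r(x,y)=(2\pi r^2)^{-d/2}\exp\big(-|x-y|^2/(2r^2)\big).
\]

\begin{algorithm}[ht]
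\caption{Weighted inertia diffusion model}\label{alg}
\begin{algorithmic}[1]
\Require Bandwidths $\sigma\le h$, horizon $T$. Put $H=\sqrt{h^2+\sigma^2}$, $a=\sigma h/H$, $\delta=\frac12\log(1+\sigma^2)$.
\State Choose $v\in[0,\infty)^n$ minimizing $\max_i\big|\sum_jv_jk_a(X_i,X_j)-1\big|$.
\State Set $\pi_i=\frac1n\sum_jk_h(X_i,X_j)$ and $\tilde w_i=v_i\big(2\pi_i-\sum_jk_h(X_i,X_j)v_j\pi_j\big)$.
\State Let $w$ be the probability vector proportional to $\max(\tilde w,0)$, or uniform if this vanishes.
\State Draw $Z_0$ from $\phat^w_T$ or $\mathcal N(0,I_D)$, and follow \eqref{eq:ode} with $\phat^w$ in place of $p$ until time $T-\delta$.
\State Return $\Zhat_T=\alpha_\delta^{-1}\big(Z_{T-\delta}+\sigma_\delta^2\nabla\log\phat^w_\delta(Z_{T-\delta})\big)$.
\end{algorithmic}
\end{algorithm}

We write $\phat_{\WIDM}$ for the law of $\Zhat_T$ given the data.

\begin{theorem}[Informal]
Let $p_0$ be a positive $C^2$ density on a compact $C^2$ submanifold of $\R^D$ of dimension $d\ge3$. Take $h=n^{-1/(d+4)}$ and $\sigma=C_0(\log n)^{1/2+1/d}n^{-1/d}$, where $C_0$ is a large constant. With high probability,
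\[
W_1(\phat_{\WIDM},p_0)\lesssim n^{-\frac3{d+4}}+(\log n)^{1+\frac2d}\,n^{-\frac2d},
\]
uniformly in $D$. The minimax rate over such distributions is $n^{-3/(d+4)}+n^{-2/d}$.
\end{theorem}

The table lists the exponents of $1/n$ that are guaranteed under these hypotheses. The last column is strictly the largest for every $d\ge3$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Memorization & IDM \cite{lyu} & Estimators of \cite{divol,tang23} & WIDM (optimal)\\
\midrule
$d\ge3$ & $1/d$ & $2/(d+4)$ & $2/(d+2)$ & $\min\{3/(d+4),\,2/d\}$\\
$d=6$ & $1/6$ & $1/5$ & $1/4$ & $3/10$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Literature review}
Let $s$ denote the smoothness of the density and $\beta$ that of the manifold, and let $d\ge3$.

The first group of related works concerns minimax estimation. On a cube, the optimal $W_1$ rate is $n^{-(s+1)/(2s+d)}$ \cite{nwb}. Divol \cite{divol} attained it on an unknown manifold, with constants free of $D$, when $s\le\beta-1$. He also estimated the volume measure at rate $(\log n/n)^{\beta/d}$, using the local polynomials of \cite{aamari}. Tang and Yang \cite{tang23} and St\'ephanovitch \cite{steph} treated general H\"older losses, again with $s\le\beta-1$. The rate in \cite{tang23} contains a support term $n^{-\beta/d}$, but for $W_1$ and $0<s\le\beta-1$ that term never dominates. The restriction is natural if one measures the smoothness of $p_0$ after pushing it into a chart, since the Jacobian costs a derivative. A density with respect to volume, as in \cite{lyu}, can have any smoothness up to $\beta$. When $s=\beta=2$, the cited theorems must be applied with $s=1$, and give $n^{-2/(d+2)}$. We know of no better published bound for this case.

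A second group studies DMs with neural scores. They reach $n^{-(s+1)/(2s+d)}$ up to logarithms on sufficiently smooth manifolds \cite{tang24,azangulov,zhang,fu}. For instance, \cite{azangulov} assumes $\beta\ge\frac d{d-2}(s+1)$ and $\log D=O(\log n)$, while \cite{fu} treats $C^\infty$ manifolds with a prefactor polynomial in $D$. Training-free samplers that smooth the empirical score appear in \cite{scarvelis,yao}.

Several of our tools are borrowed. The inertia update, its Nadaraya--Watson form and its comparison with a kernel density estimator (KDE) come from \cite{lyu}. Multiplying an estimated volume by an estimated density follows \cite{divol}. Obtaining positive quadrature weights from a sampling inequality by duality is the method of \cite{mnw,filbir}. Line 2 of the algorithm is Tukey's twicing, whose product-form bias is exploited in \cite{newey}. Selecting a manifold from the model that fits the data is in the spirit of \cite{genovese}.

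\subsection{Our contribution}
\begin{enumerate}
\item Under the hypotheses of \cite{lyu}, we obtain the optimal exponent for every $d\ge3$ with one inertia update. No charts or tangent spaces are estimated. The bound rules out memorization from $d=3$ on.
\item We show that on a $C^2$ manifold, suitable nonnegative weights make a Gaussian KDE constant up to $O(a^2)$, even when its bandwidth $a$ is within a logarithmic factor of the spacing of the data.
\item We find the exact minimax rate for all $0<s\le\beta$. The main novelty is the upper bound for $\beta-1<s\le\beta$. The lower bound uses standard constructions \cite{nwb,divol,tang23}, which we include in full.
\end{enumerate}
These gains have a cost. The weights need all pairwise distances and a linear program with $n+1$ variables, although each later sample costs the same as in IDM. The tuning uses $d$, $s$ and a bound on the regularity constants. For $s=2$ and $d\ge8$ we remove the logarithm only with a different estimator, which is not meant to be computed. The paper is theoretical and reports no experiments.

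\subsection{Notation and convention}
The volume measure of the manifold $\M$ is $V$. The orthogonal projections onto the tangent space $T_x$ and its complement are $P_x$ and $P_x^\perp$. Open Euclidean balls are written $B(x,r)$. The $C^\beta$ norm of a map is the largest supremum, in operator norm, of its derivatives of order $0,\dots,\lfloor\beta\rfloor$. For noninteger $\beta$ it also includes the H\"older constant of the last derivative.

We identify a function $g$ on $\M$ with the measure $gV$, and a vector $w$ with $\sum_iw_i\delta_{X_i}$. The norms $\|\cdot\|_\infty$, $\|\cdot\|_1$ and the pairing $\langle f,g\rangle_V=\int fg\,dV$ are taken on $\M$. For a measure, $\|\cdot\|_1$ is the total variation norm. We let $\|g\|_{\Lip}$ be $\|g\|_\infty$ plus the Lipschitz constant of $g$ on $\M$ for the Euclidean distance. For a signed measure $\lambda$ and $z\in\R^D$, put
\[
K_r\lambda(z)=\int k_r(z,y)\,\lambda(dy).
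\]
Its gradient is always the ambient one. Let $\F$ be the set of $1$-Lipschitz $f:\R^D\to\R$ with $|f(0)|\le1$, and let $\|\lambda\|_\F=\sup_{f\in\F}|\lambda(f)|$. For a difference of probability measures, this norm equals $W_1$.

Constants, including those in $\lesssim$, $O(\cdot)$ and $o(1)$, may depend on $d$, on the parameters $s,\beta,L,C_0$ below, and on a fixed $k\ge1$. They never depend on $n$ or $D$. We assume throughout that $n$ exceeds such a constant. ``With high probability'' means with probability at least $1-n^{-k}$. As $k$ is arbitrary, we may intersect a bounded number of such events.

\section{Method and analysis}
\subsection{Derivation of WIDM}
Fix $\beta\ge2$, $0<s\le\beta$ and $L\ge1$, and put $\rho=1/L$.
\begin{aspt}\label{aspt}
The data are i.i.d.\ from $p_0$, and:
\begin{enumerate}
\item $\M\subset B(0,L)\subset\R^D$ is a compact $d$-dimensional $C^2$ submanifold without boundary.
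\item Each $x\in\M$ has a map $N_x:\{u\in T_x:|u|<\rho\}\to T_x^\perp$ with $N_x(0)=0$, $\nabla N_x(0)=0$ and $\|N_x\|_{C^\beta}\le L$. The image of $\Psi_x(u)=x+u+N_x(u)$ lies in $\M$ and contains $\M\cap B(x,\rho)$.
\item $p_0$ has a density with respect to $V$, with $p_0\ge1/L$ and $\|p_0\circ\Psi_x\|_{C^s}\le L$ for all $x\in\M$.
\end{enumerate}
\end{aspt}
Let $\mathcal P(s,\beta,L)$ be the set of these distributions. By compactness, a positive $C^2$ density on a compact embedded $C^2$ manifold belongs to $\mathcal P(2,2,L)$ for some $L$. This is the setting of \cite{lyu}.

The algorithm is motivated by the following heuristic. The inertia update averages data points at distance about $\sigma$, so on a curved manifold it errs by about $\sigma^2$. With equal weights, the random clustering of the data at scale $\sigma$ costs a further $\sigma(n\sigma^d)^{-1/2}$. The sum is at least of order $n^{-2/(d+2)}$. To do better, we erase the clustering with weights that imitate $V$, and then put the density back at a coarser scale $h$. Line 1 performs the first task.

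\begin{pro}\label{pro:flat}
Under Assumption \ref{aspt}, there are $a_0,c_*,C>0$ depending only on $d,L$ with the following property. Suppose that $a\le a_0$, and that every point of $\M$ is within $\epsilon\le c_*a/\sqrt{\log(1/a)}$ of a data point. Then every minimizer $v$ in line 1 of Algorithm \ref{alg} satisfies
\[
\|K_av-1\|_\infty\le Ca^2 .
\]
\end{pro}
See Section \ref{sec:flat} for the proof. By comparison, the unweighted KDE at the bandwidth we use has fluctuations that decay only logarithmically in $n$.

\subsection{Weighted inertia update as tangent projection}
Define the weighted Nadaraya--Watson estimator (NWE)
\[
F_{w,\sigma}(z)=\frac{\sum_jw_jk_\sigma(z,X_j)X_j}{\sum_jw_jk_\sigma(z,X_j)} .
\]
Since $\sigma_\delta/\alpha_\delta=\sigma$, differentiating $\phat^w_\delta$ shows that $\Zhat_T=F_{w,\sigma}(Z_{T-\delta}/\alpha_\delta)$. If $Z_0\sim\phat^w_T$, then $Z_{T-\delta}\sim\phat^w_\delta$, and so
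\begin{equation}\label{eq:rep}
\Zhat_T\overset{\rm law}=F_{w,\sigma}(X_U+\sigma\xi),\qquad \Prob(U=i)=w_i,
\end{equation}
with $\xi\sim\mathcal N(0,I_D)$ independent of $U$. The next result sharpens the projection theorem of \cite{lyu}. It allows arbitrary points and weights, and loses no logarithm.

\begin{theorem}\label{thm:inertia}
Under Assumption \ref{aspt}, fix $X_1,\dots,X_n\in\M$, a probability vector $w$, and $n^{-1}\le\sigma\le(\log n)^{-2}$. Suppose $q=K_\sigma w$ satisfies $\frac1{2L}\le q\le2L$ on $\M$. Then, for every $x\in\M$,
\[
\E\big|F_{w,\sigma}(x+\sigma\xi)-x-\sigma P_x\xi\big|\lesssim\sigma^2\big(1+\|\nabla q\|_\infty\big).
\]
\end{theorem}
See Section \ref{sec:inertia} for the proof.

\subsection{WIDM as twiced kernel density estimation}
From now on
\begin{equation}\label{eq:band}
h=n^{-\frac1{2s+d}},\qquad \sigma=C_0(\log n)^{\frac12+\frac1d}n^{-\frac1d},\qquad
R_n=h^{s+1}+\sigma^2+\mathbf 1_{\{d\le2\}}\frac{\log n}{\sqrt n},
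\end{equation}
where $C_0\ge1$ is large in terms of $d,L,k$. We will show that the narrow KDE $K_\sigma\tilde w$ agrees with the wide estimator $(2I-K_h)K_H\phat_0$ up to $O(\sigma^2)$. The leading bias of the latter, tested against $f\in\F$, is a product of the smoothing errors of $f$ and $p_0$. It is therefore of order $h\cdot h^s$, and this needs only two derivatives of $\M$.

\begin{pro}\label{pro:kde}
Let Assumption \ref{aspt} hold with $0<s\le\beta=2$, and use the bandwidths \eqref{eq:band} in Algorithm \ref{alg}. With high probability, $q=K_\sigma w$ satisfies
\[
\tfrac1{2L}\le q\le2L\ \text{ on }\M,\qquad \sigma^2\|\nabla q\|_\infty\lesssim R_n,\qquad \|q-p_0\|_\F\lesssim R_n .
\]
\end{pro}
See Section \ref{sec:kde} for the proof.

\subsection{Conclusion}
Theorem \ref{thm:inertia} and Proposition \ref{pro:kde} lead to the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{aspt} hold with $0<s\le\beta=2$. Run Algorithm \ref{alg} with the bandwidths \eqref{eq:band}, starting from $\phat_T^w$ with $T\ge\delta$, or from $\mathcal N(0,I_D)$ with $T\ge\log(nD)$. There are $C$ and $n_0$, independent of $D$, such that for $n\ge n_0$ and $d\ge3$, with probability at least $1-n^{-k}$,
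\[
W_1(\phat_{\WIDM},p_0)\le C\Big(n^{-\frac{s+1}{2s+d}}+(\log n)^{1+\frac2d}\,n^{-\frac2d}\Big).
\]
For $d\le2$ the same holds with right side $Cn^{-1/2}\log n$.
\end{theorem}

A fresh draw from $p_0$ typically lies at distance of order $n^{-1/d}$ from the training set. The generated points keep at least this distance.
\begin{cor}\label{cor}
Let $d\ge3$. On the event of Theorem \ref{thm:main}, for all $t>0$,
\[
\Prob\big(\min_i|\Zhat_T-X_i|\le tn^{-1/d}\,\big|\,X_1,\dots,X_n\big)\lesssim t^d+n^{1/d}R_n/t,
\]
and $n^{1/d}R_n\to0$.
\end{cor}
Both statements are proved in Section \ref{sec:main}. The last theorem shows that the exponents cannot be improved.

\begin{theorem}\label{thm:minimax}
Let $D>d\ge3$, $\beta\ge2$, $0<s\le\beta$, and let $L$ be large in terms of $d,s,\beta$. Then
\[
\inf_{\hat\mu}\ \sup_{p_0\in\mathcal P(s,\beta,L)}\E\,W_1(\hat\mu,p_0)\asymp n^{-\frac{s+1}{2s+d}}+n^{-\frac\beta d},
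\]
where the infimum is over all estimators and the constants do not depend on $D$.
\end{theorem}
See Section \ref{sec:minimax} for the proof. For $s=\beta=2$ and $3\le d\le7$, the first term dominates by a power of $n$, so WIDM is optimal up to a constant.

\section{Proofs of the theoretical results}
\subsection{Gaussian kernels on $\M$}
We drop the index from $N_x,\Psi_x$ when the base point is clear. The Jacobian of $\Psi$ is $J=\det(I+\nabla N^\top\nabla N)^{1/2}$. For $|u|<\rho$ and $x,y\in\M$, Assumption \ref{aspt} gives
\begin{equation}\label{eq:geo}
|N(u)|\le\tfrac L2|u|^2,\quad \|\nabla N(u)\|\le L|u|,\quad 1\le J(u)\le1+C|u|^2,\quad |P_x^\perp(y-x)|\le L|y-x|^2 .
\end{equation}
The last bound is trivial if $|y-x|\ge\rho$. Separating near and far pairs in the same way gives $|p_0(x)-p_0(y)|\lesssim|x-y|^{s\wedge1}$, and $\|g\|_{\Lip}\lesssim\|g\|_\infty+\|\nabla g\|_\infty$ for smooth $g$ on $\R^D$. Also $V(\M)\le L$, and $V(B(x,r))\asymp r^d$ for $x\in\M$ and $r\le1$. By comparing volumes, the part of $\M$ in any ball of radius $R\ge r$ is covered by $O((R/r)^d)$ balls of radius $r$ centered in $\M$.

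Call a nonnegative measure $\nu$ on $\M$ \emph{regular at scale} $r\le1$ if $\nu(B(x,r))\lesssim r^d$ for all $x\in\M$. This holds for $V$ at every scale, and it holds whenever $\|K_r\nu\|_\infty\lesssim1$. By covering, it implies $\nu(B(z,R))\lesssim R^d$ for all $z\in\R^D$ and $R\ge r$. Put
\[
\omega_R(z,y)=R^{-d}(1+|z-y|/R)^{-d-1},\qquad \Omega_R\nu(z)=\int\omega_R(z,y)\,\nu(dy).
\]
Any Gaussian in $|z-y|/R$ times a polynomial is $O(R^d\omega_R)$. Summing over dyadic shells, we get for $\nu$ regular at scale $r$ and $R\ge r$
\begin{equation}\label{eq:reg}
\nu(\M)\lesssim1,\qquad \Omega_R\nu(z)\lesssim1,\qquad \|\nabla^jK_R\nu(z)\|\lesssim R^{-j}\quad(z\in\R^D,\ j=0,1,2).
\end{equation}
At points $x\in\M$, the normal part of the gradient is smaller. By \eqref{eq:geo},
\begin{equation}\label{eq:normal}
|P_x^\perp\nabla K_R\nu(x)|\le LR^{-2}\int k_R(x,y)|y-x|^2\,\nu(dy)\lesssim1 .
\end{equation}

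\begin{lemma}\label{lem:bias}
For $r\le1$, $x\in\M$ and $f\in\F$,
\begin{gather*}
|K_r1(x)-1|\lesssim r^2,\qquad |K_rf(x)-\E f(x+rP_x\xi)|\lesssim r^2,\qquad \|K_rf-f\|_\infty\lesssim r,\\
\|K_rp_0-p_0\|_\infty\lesssim r^{s\wedge2},\qquad \|K_rp_0-p_0\|_\F\lesssim r^{1+(s\wedge1)} .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\gamma_r$ be the density of $\mathcal N(0,r^2I_d)$ on $T_x$. Then
\begin{equation}\label{eq:chart}
k_r(x,\Psi(u))J(u)=\gamma_r(u)e^{-|N(u)|^2/(2r^2)}J(u)=\gamma_r(u)\big(1+O(|u|^2+|u|^4/r^2)\big).
\end{equation}
Outside the chart, $k_r(x,\cdot)$ is exponentially small in $r^{-2}$. So for bounded $g$,
\[
K_rg(x)=\int_{|u|<\rho}\gamma_r(u)g(\Psi(u))\,du+O(r^2\|g\|_\infty).
\]
Taking $g=1$ gives the first bound. Taking $g=f$ and using $|f(\Psi(u))-f(x+u)|\le L|u|^2$ gives the second and third. For the fourth, expand $p_0\circ\Psi$ at $0$; the linear term, if present, integrates to zero. Finally, by symmetry of $k_r$,
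\[
\langle f,K_rp_0-p_0\rangle_V=-\frac12\iint k_r(x,y)\big(f(x)-f(y)\big)\big(p_0(x)-p_0(y)\big)\,dV(x)\,dV(y)+O(r^2),
\]
which gives the fifth.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $r<\rho$ and let $g$ be a function on $\M$.
\begin{enumerate}
\item[(a)] If $\nu$ is regular at scale $r$ and $\|K_r\nu-g\|_\infty\lesssim r^2$, then $\|\nabla K_r\nu\|_\infty\lesssim1+\|g\|_{\Lip}$.
\item[(b)] If $|g|\le A$ and $|g(x)-g(y)|\le A|x-y|^\alpha$ with $0<\alpha\le1$, then $\|\nabla K_rg\|_\infty\lesssim Ar^{\alpha-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q=K_r\nu$, let $e\in T_x$ be a unit vector, and put $y=\Psi(r^2e)$. By \eqref{eq:normal} and the Hessian bound in \eqref{eq:reg}, $q(y)-q(x)=r^2\langle\nabla q(x),e\rangle+O(r^2)$. By hypothesis the left side is $O(r^2(1+\|g\|_{\Lip}))$. This bounds the tangential gradient, and \eqref{eq:normal} bounds the rest.

(b) Part (a) with $\nu=V$ gives $\|\nabla K_r1\|_\infty\lesssim1$. Now use
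\[
\nabla K_rg(x)=\int\nabla_xk_r(x,y)\big(g(y)-g(x)\big)\,dV(y)+g(x)\nabla K_r1(x).\qedhere
\]
\end{proof}

The next lemma is the reason for the choice of $a$ in the algorithm.
\begin{lemma}\label{lem:comp}
Let $\sigma\le h<\rho$, $H^2=h^2+\sigma^2$ and $a=\sigma h/H$. If $\nu$ is a nonnegative measure on $\M$ with $\|K_a\nu-1\|_\infty\lesssim a^2$, then for $x,z\in\M$,
\[
\Big|\int k_\sigma(x,y)k_h(y,z)\,\nu(dy)-k_H(x,z)\Big|\lesssim\sigma^2\omega_H(x,z).
\]
\end{lemma}
\begin{proof}
Put $\theta=\sigma^2/H^2$ and $\bar x=x+\theta(z-x)$. Completing the square gives
\[
k_\sigma(x,y)k_h(y,z)=k_H(x,z)k_a(\bar x,y),
\]
so the integral equals $k_H(x,z)K_a\nu(\bar x)$. We claim that $t=\dist(\bar x,\M)\le L\theta|x-z|^2$. If $|x-z|\ge\rho$, compare $\bar x$ with $x$. Otherwise $z=\Psi(u)$, and $|\bar x-\Psi(\theta u)|=|\theta N(u)-N(\theta u)|\le L\theta|u|^2$.

Lemma \ref{lem:grad}(a) gives $\|\nabla K_a\nu\|_\infty\lesssim1$. Expand $K_a\nu$ at a point of $\M$ nearest to $\bar x$, and use \eqref{eq:reg} and $a\asymp\sigma$:
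\[
|K_a\nu(\bar x)-1|\lesssim a^2+t+t^2/a^2\lesssim\sigma^2\big(1+|x-z|^4/H^4\big).
\]
Multiplying by $k_H(x,z)$ finishes the proof.
\end{proof}

\subsection{The weighted NWE discards normal noise}\label{sec:inertia}
\begin{proof}[Proof of Theorem \ref{thm:inertia}]
The measure $w$ is regular at scale $\sigma$, because $q\le2L$ on $\M$.

\noindent\textbf{Step 1: Separating the two components of the noise.} Put
\[
\eta=P_x\xi,\qquad z=x+\sigma\eta,\qquad u_j=|X_j-z|/\sigma,\qquad t_j=\langle P_x^\perp\xi,X_j-x\rangle/\sigma .
\]
Then $k_\sigma(x+\sigma\xi,X_j)=k_\sigma(z,X_j)e^{t_j}e^{-|P_x^\perp\xi|^2/2}$. The last factor cancels in the NWE, so
\begin{equation}\label{eq:ratio}
F_{w,\sigma}(x+\sigma\xi)-z=\frac{\sum_jw_jk_\sigma(z,X_j)e^{t_j}(X_j-z)}{\sum_jw_jk_\sigma(z,X_j)e^{t_j}} .
\end{equation}
Each $t_j$ is a centered Gaussian independent of $\eta$. By \eqref{eq:geo}, its standard deviation satisfies
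\[
\varsigma_j\le L|X_j-x|^2/\sigma\le2L\sigma(u_j^2+|\eta|^2).
\]
Let $\mathcal G$ be the event that $|\eta|\le\sqrt d+3\sqrt{\log n}$ and $|t_j|\le4\varsigma_j\sqrt{\log n}$ for all $j$. Gaussian tail bounds give $\Prob(\mathcal G^c)\lesssim n^{-4}$. The NWE lies in the convex hull of the data, so \eqref{eq:ratio} has norm at most $2L+\sigma|\eta|$. By Cauchy--Schwarz, $\mathcal G^c$ contributes $O(n^{-2})=O(\sigma^2)$ to the expectation.

\noindent\textbf{Step 2: Removing the factors $e^{t_j}$.} On $\mathcal G$ we have $|t_j|\lesssim\sigma(\log n)^{3/2}(1+u_j^2)$, hence $|t_j|\le(1+u_j^2)/4$. Define
\[
Q=\sum_jw_jk_\sigma(z,X_j)\,e^{(1+u_j^2)/4}(1+u_j)|t_j| .
\]
By \eqref{eq:reg}, $\E[Q\mid\eta]\lesssim\sigma(1+|\eta|^2)$, and $Q\lesssim\sigma(\log n)^{3/2}=o(1)$ on $\mathcal G$. Use $|e^t-1|\le|t|e^{|t|}$ in \eqref{eq:ratio}. On $\mathcal G$, the denominator is at least $q(z)-Q$, and the numerator has norm at most $\sigma^2|\nabla q(z)|+\sigma Q$.

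On $\mathcal G$, the point $z$ is within $L\sigma^2|\eta|^2$ of $\Psi(\sigma\eta)\in\M$. So \eqref{eq:reg} gives $q(z)\ge\frac1{2L}-o(1)$ and $|\nabla q(z)|\le\|\nabla q\|_\infty+C|\eta|^2$. Thus \eqref{eq:ratio} is $O(\sigma^2\|\nabla q\|_\infty+\sigma^2|\eta|^2+\sigma Q)$ on $\mathcal G$. Taking expectations proves the theorem.
\end{proof}

\subsection{The linear program flattens the sample}\label{sec:flat}
Constants in this subsection depend only on $d$ and $L$. Put $b=a/\sqrt{4(d+2)\log(1/a)}$, with $a$ small enough that $b\le a<\rho$. A Gaussian mixture of bandwidth $a$ has almost no frequencies above $1/b$. This gives a Bernstein-type inequality, which survives on $\M$ with error $O(a^2)$.

\begin{lemma}\label{lem:osc}
Let $\lambda$ be a finite signed measure on $\M$, $t\in\{0,1\}$, and $g=K_a\lambda-t$. If $x,x'\in\M$ and $|x-x'|\le\epsilon\le b$, then
\[
|g(x)-g(x')|\lesssim\frac\epsilon b\,\Omega_b|g|(x)+E,\qquad E=a^2\big(1+\|\lambda\|_1+\Omega_a|\lambda|(x)\big).
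\]
\end{lemma}
\begin{proof}
Let $G(u)=g(x+u)$ for $u\in T_x$.

\noindent\textbf{Step 1: Comparison with the tangent plane.} For $|u|<\rho$ and $\theta\in[0,1]$, put $y_\theta=x+u+\theta N(u)$. For $z\in\M$, \eqref{eq:geo} gives
\begin{align*}
\Big|\frac d{d\theta}k_a(y_\theta,z)\Big|&=a^{-2}k_a(y_\theta,z)\,\big|\langle P_x^\perp(z-x)-\theta N(u),N(u)\rangle\big|\\
&\lesssim a^2k_a(y_\theta,z)(1+|z-x|/a)^2(1+|u|/a)^4 .
\end{align*}
Since $|y_\theta-x|\le2|u|$, we have $1+|z-x|/a\le(1+|z-y_\theta|/a)(1+2|u|/a)$. Hence
\[
k_a(y_\theta,z)\lesssim a^{-d}(1+|z-x|/a)^{-d-3}(1+|u|/a)^{d+3}.
\]
Integrating in $\theta$ and against $|\lambda|(dz)$ yields
\begin{equation}\label{eq:plane}
|G(u)-g(\Psi(u))|\lesssim(1+|u|/a)^{d+7}E .
\end{equation}

\noindent\textbf{Step 2: Frequency cutoff.} Fix a Schwartz function $\varphi$ on $\R^d\cong T_x$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball. Put $\varphi_b=b^{-d}\varphi(\cdot/b)$. The function $G+t$ is a signed mixture of translates of $\gamma_a$, with total weight at most $\|\lambda\|_1$. Convolution with $\varphi_b$ preserves constants. By Fourier inversion,
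\[
\sup_{T_x}|G-\varphi_b*G|\le\|\lambda\|_1\int_{|\zeta|>1/b}e^{-a^2|\zeta|^2/2}d\zeta\lesssim\|\lambda\|_1a^{-d}e^{-a^2/(4b^2)}=a^2\|\lambda\|_1 .
\]
Write $x'=\Psi(u')$ with $|u'|\le\epsilon$. Use \eqref{eq:plane} at $u'$, replace $G$ by $\varphi_b*G$, and apply the mean value theorem to $\varphi_b$. This gives
\[
|g(x')-g(x)|\lesssim E+\frac\epsilon b\int_{T_x}b^{-d}(1+|u|/b)^{-2d-8}|G(u)|\,du .
\]
As $|G|\le1+a^{-d}\|\lambda\|_1$, the region $|u|\ge\rho$ contributes $O(b^{d+8}(1+a^{-d}\|\lambda\|_1))=O(E)$. On $|u|<\rho$, replacing $G(u)$ by $g(\Psi(u))$ costs $O(E)$, by \eqref{eq:plane} and $b\le a$. The remaining integral is $O(\Omega_b|g|(x))$, since $J\ge1$ and $|\Psi(u)-x|\le2|u|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:flat}]
We have $\epsilon/b\le2c_*\sqrt{d+2}$, which we make small by the choice of $c_*$. Partition $\M$ into the Voronoi cells $A_j$ of the data, breaking ties by index.

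\noindent\textbf{Step 1: The optimal value is $O(a^2)$.} Let $\mathcal V=\prod_j[0,2V(A_j)]$. Take a signed measure $\lambda$ on the data points with $\|\lambda\|_1\le1$, and put $g=K_a\lambda$. Then
\begin{align*}
\min_{v\in\mathcal V}\lambda(K_av)&=\min_{v\in\mathcal V}\sum_jv_jg(X_j)=\sum_jV(A_j)\big(g(X_j)-|g(X_j)|\big)\\
&\le\int g\,dV-\|g\|_1+2\sum_j\int_{A_j}|g(x)-g(X_j)|\,dV(x).
\end{align*}
By Lemma \ref{lem:osc}, Fubini's theorem and \eqref{eq:reg} for $V$, the last term is at most $C(\epsilon/b)\|g\|_1+Ca^2$. Its first part is absorbed by $-\|g\|_1$. Also $\int g\,dV=\lambda(K_a1)=\lambda(1)+O(a^2)$. Thus $\min_{v\in\mathcal V}\lambda(K_av-1)\le Ca^2$ for every such $\lambda$. This expression is affine in each of $v$ and $\lambda$, and both range over compact convex sets. The minimax theorem gives
\[
\min_{v\in\mathcal V}\max_i|K_av(X_i)-1|=\max_\lambda\min_{v\in\mathcal V}\lambda(K_av-1)\le Ca^2 .
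\]

\noindent\textbf{Step 2: From the data to all of $\M$.} Let $v$ be any minimizer in line 1. By Step 1, $K_av(X_i)\le2$, so $v(B(X_i,2a))\lesssim a^d$ for all $i$. Every ball $B(x,a)$ with $x\in\M$ lies in one of these balls. Hence $v$ is regular at scale $a$. Apply Lemma \ref{lem:osc} to $g=K_av-1$, with $x'$ a data point nearest to $x$. Together with \eqref{eq:reg}, this gives $\|g\|_\infty\le Ca^2+C(\epsilon/b)\|g\|_\infty$. For small $c_*$, the last term is absorbed by the left side.
\end{proof}

\subsection{Concentration at the coarse scale}
Put $\epsilon=(C_1\log n/n)^{1/d}$, with $C_1$ large in terms of $d,L,k$, and put $\ell_n=1+h^{s-1}\sqrt{\log n}$. Since $\sigma^2\sqrt{\log n}\le h^2$,
\begin{equation}\label{eq:ell}
t\,\ell_n\le t+h^{s+1}\qquad\text{for }0\le t\le\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:sample}
Fix $r$ with $h\le r\lesssim h$. With high probability, every point of $\M$ is within $\epsilon$ of a data point, $\phat_0$ is regular at scale $h$, and
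\[
\|K_r\phat_0-p_0\|_\infty=o(1),\qquad \|\nabla K_r\phat_0\|_\infty\lesssim\ell_n .
\]
\end{lemma}
\begin{proof}
Cover $\M$ by $O(n)$ balls of radius $\epsilon/2$ centered in $\M$. Each contains no data with probability at most $e^{-cn\epsilon^d}=n^{-cC_1}$. This proves the first claim.

Next take an $n^{-2}$-net of $\M$ with $O(n^{2d})$ points. For $x$ in the net and $e$ in an orthonormal basis of $T_x$, consider $k_r(x,X_i)$ and $r\langle\nabla_xk_r(x,X_i),e\rangle$. These variables are $O(h^{-d})$ and have variance $O(h^{-d})$. By Bernstein's inequality and a union bound, with high probability all their sample means are within $C\sqrt{\log n/(nh^d)}=Ch^s\sqrt{\log n}$ of their expectations.

By Lemma \ref{lem:bias}, $K_r\phat_0=p_0+o(1)$ on the net, which implies regularity. On the net, the tangential gradient is $O(\ell_n)$ by Lemma \ref{lem:grad}(b) applied to $p_0$, and the normal gradient is $O(1)$ by \eqref{eq:normal}. The derivative bounds in \eqref{eq:reg} and the H\"older continuity of $p_0$ extend these estimates to $\M$.
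\end{proof}

\begin{lemma}\label{lem:var}
Let $S$ be a fixed finite linear combination of operators $K_r$ and $K_rK_{r'}$ on $\M$, with deterministic $r,r'\asymp h$. In expectation, and also with high probability,
\[
\|S(\phat_0-p_0)\|_\F\lesssim h^{s+1}+\mathbf 1_{\{d\le2\}}\,n^{-1/2}\log n .
\]
\end{lemma}
\begin{proof}
Let $r_j=2^jh$, and let $j_*$ be the last index with $r_j\le1$. Define $\Delta_0=S(\phat_0-p_0)$ and $\Delta_j=K_{r_j}\Delta_{j-1}$. For $f\in\F$,
\[
\langle f,\Delta_0\rangle_V=\sum_{j=1}^{j_*}\langle f-K_{r_j}f,\Delta_{j-1}\rangle_V+\langle f,\Delta_{j_*}\rangle_V .
\]
So $\|\Delta_0\|_\F\lesssim\sum_{j\le j_*}r_j\|\Delta_j\|_1$, by Lemma \ref{lem:bias}.

Now $\Delta_j$ is the centered average of the independent functions $g_{j,i}=K_{r_j}\cdots K_{r_1}S\delta_{X_i}$. The norm of $K_r$ on $L^1$ is at most $1+Cr^2$, and $\sum_{j\le j_*}r_j^2\le2$. Hence $\|g_{j,i}\|_1\lesssim1$ and $\|g_{j,i}\|_\infty\lesssim r_j^{-d}$. It follows that $\E\int\Delta_j^2\,dV\lesssim(nr_j^d)^{-1}$, and
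\[
\E\|\Delta_0\|_\F\lesssim n^{-1/2}\sum_{j\le j_*}r_j^{1-d/2}.
\]
For $d\ge3$ this is $O(n^{-1/2}h^{1-d/2})=O(h^{s+1})$. For $d\le2$ it is $O(n^{-1/2}\log n)$. Changing one data point changes $\|\Delta_0\|_\F$ by $O(1/n)$. McDiarmid's inequality therefore bounds the deviation by $O(\sqrt{\log n/n})$ with high probability, which is within the stated bound.
\end{proof}

\subsection{The weighted KDE is close to a twiced KDE}\label{sec:kde}
\begin{proof}[Proof of Proposition \ref{pro:kde}]
Let $S=(2I-K_h)K_H$ and $g=S\phat_0$. Work on the events of Lemma \ref{lem:sample}, with $r=H$, and of Lemma \ref{lem:var}. Lemmas \ref{lem:bias} and \ref{lem:grad}(b) then give
\begin{equation}\label{eq:g}
\|g-p_0\|_\infty=o(1),\qquad \|g\|_{\Lip}\lesssim\ell_n .
\end{equation}
We have $a\ge\sigma/\sqrt2$ and $\log(1/a)\le\log n$. So Proposition \ref{pro:flat} applies once $C_0\ge\sqrt2\,C_1^{1/d}/c_*$.

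\noindent\textbf{Step 1: Comparison with $g$.} Apply Lemma \ref{lem:comp} with $\nu=v$, and then with $\nu=V$ and the roles of $x,z$ exchanged. For any signed $\mu$ such that $|\mu|$ is regular at scale $h$, we obtain, uniformly on $\M$,
\begin{equation}\label{eq:inter}
K_\sigma[(K_h\mu)v]=K_H\mu+O(\sigma^2),\qquad K_hK_\sigma\mu=K_H\mu+O(\sigma^2).
\end{equation}
Put $\mu_1=(K_h\phat_0)v$ and $\mu_2=2\phat_0-\mu_1$, so that $\tilde w=(K_h\mu_2)v$. Since $\mu_1\le Cv$, the measures $\phat_0$, $\mu_1$ and $|\mu_2|$ are regular at scale $h$. By \eqref{eq:inter},
\[
K_H\mu_1=K_hK_\sigma\mu_1+O(\sigma^2)=K_hK_H\phat_0+O(\sigma^2).
\]
Therefore
\begin{equation}\label{eq:close}
K_H\mu_2=g+O(\sigma^2),\qquad K_\sigma\tilde w=g+O(\sigma^2).
\end{equation}
Differentiating in the bandwidth gives $|k_H-k_h|\lesssim(\sigma/h)^2\omega_h$. So $K_h\mu_2=p_0+o(1)>0$ on $\M$. Thus $\tilde w\ge0$, and line 3 only normalizes it. By \eqref{eq:g} and \eqref{eq:close}, $\tilde w$ is regular at scale $\sigma$. Lemma \ref{lem:grad}(a) now gives $\|\nabla K_\sigma\tilde w\|_\infty\lesssim\ell_n$.

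\noindent\textbf{Step 2: The bias.} By the second identity in \eqref{eq:inter} with $\mu=p_0$,
\[
Sp_0-p_0=(K_\sigma p_0-p_0)-(I-K_h)^2K_\sigma p_0+O(\sigma^2).
\]
By Lemma \ref{lem:bias}, the first term has $\F$-norm $O(\sigma^{1+(s\wedge1)})=O(\sigma^2+h^{s+1})$. The same lemma gives
\[
\|(I-K_h)K_\sigma p_0\|_\infty\le\|(I-K_h)p_0\|_\infty+C\|K_\sigma p_0-p_0\|_\infty\lesssim h^s .
\]
Since $K_h$ is symmetric, for $f\in\F$ we have
\[
|\langle f,(I-K_h)^2K_\sigma p_0\rangle_V|=|\langle(I-K_h)f,(I-K_h)K_\sigma p_0\rangle_V|\lesssim h^{s+1}.
\]
Adding Lemma \ref{lem:var} and \eqref{eq:close}, we find $\|K_\sigma\tilde w-p_0\|_\F\lesssim R_n$.

\noindent\textbf{Step 3: Normalization.} Test the last bound with $f=1$. As $\int K_\sigma\tilde w\,dV=\tilde w(\M)(1+O(\sigma^2))$, we get $\tilde w(\M)=1+O(R_n)$. Hence $q=K_\sigma\tilde w/\tilde w(\M)$ satisfies $\|q-p_0\|_\infty=o(1)$, $\|q-p_0\|_\F\lesssim R_n$ and $\|\nabla q\|_\infty\lesssim\ell_n$. Finally $\sigma^2\ell_n\le R_n$ by \eqref{eq:ell}.
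\end{proof}

\subsection{Proof of the main results}\label{sec:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix data in the event of Proposition \ref{pro:kde}, and first let $Z_0\sim\phat_T^w$. For $f\in\F$, use \eqref{eq:rep}, Theorem \ref{thm:inertia} and Lemma \ref{lem:bias}:
\[
\phat_{\WIDM}(f)=\sum_iw_i\,\E f(X_i+\sigma P_{X_i}\xi)+O(R_n)=\sum_iw_iK_\sigma f(X_i)+O(R_n).
\]
The last sum equals $\langle f,q\rangle_V=p_0(f)+O(R_n)$. All errors are uniform in $f$, so $W_1(\phat_{\WIDM},p_0)\lesssim R_n$. This is the stated bound, since $h^{s+1}+\sigma^2\lesssim n^{-1/2}$ when $d\le2$.

The Gaussian start is handled as in \cite{lyu}. By convexity of relative entropy, for $T\ge\log(nD)$,
\[
\mathrm{KL}\big(\phat_T^w\,\|\,\mathcal N(0,I_D)\big)\le\tfrac12\big(\alpha_T^2L^2+D(\sigma_T^2-1-\log\sigma_T^2)\big)\le\tfrac12(L^2+D)e^{-2T}\lesssim n^{-2}.
\]
By Pinsker's inequality, the two initial laws are at total variation distance $O(1/n)$, and so are the two output laws. Both outputs lie in $B(0,L)$. Their $W_1$ distance is thus $O(1/n)=O(R_n)$.
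\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $r=tn^{-1/d}$ and $f(z)=(2r-\min_i|z-X_i|)_+$. This function is $1$-Lipschitz, and $p_0(f)\lesssim r\cdot nr^d$. The probability in question is at most $\phat_{\WIDM}(f)/r\lesssim nr^d+R_n/r$. Finally, $\frac{s+1}{2s+d}>\frac1d$ when $d\ge3$.
\end{proof}

\subsection{Analysis of the minimax risk}\label{sec:minimax}
Now let $\beta\ge2$, $0<s\le\beta$ and $d\ge3$. For the upper bound we apply twicing on a manifold fitted to the data. Both lemmas below rest on the fact that tilting a plane by an angle $\theta$ changes volume only by $O(\theta^2)$.

We first raise the order of the kernel by Richardson extrapolation. Let $m=\lceil s\rceil$, and solve the Vandermonde system $\sum_{l=1}^mc_ll^j=\mathbf 1_{\{j=0\}}$, $0\le j<m$. Put $\Kt=\sum_lc_lK_{lh}$.

\begin{lemma}\label{lem:high}
We have $\|\Kt p_0-p_0\|_\infty\lesssim h^s$.
\end{lemma}
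\begin{proof}
Fix $x\in\M$ and $r\le1$. By the first identity in \eqref{eq:chart},
\[
K_rp_0(x)=\int_{r|u|<\rho}\gamma_1(u)\,e^{-|N(ru)/r|^2/2}\,J(ru)\,p_0(\Psi(ru))\,du+O(r^s).
\]
Call a function of $(r,u)$ \emph{expandable} if, on $r\le1$ and $r|u|<\rho$, it equals
\[
\sum_{0\le j<m}g_j(u)r^j+O\big(r^s(1+|u|)^C\big),\qquad |g_j(u)|\lesssim(1+|u|)^C.
\]
Sums and products of expandable functions are expandable. So is $p_0(\Psi(ru))$, by Taylor's theorem.

Each of the vectors $N(ru)/r$ and $(\partial_iN)(ru)$ is a polynomial in $r$ with no constant term, plus $O(r^{\beta-1}(1+|u|)^\beta)$. The inner product of any two is therefore a polynomial with no constant term, plus $O((r^\beta+r^{2\beta-2})(1+|u|)^C)$. It is expandable, because $s\le\beta\le2\beta-2$. Now take the Taylor expansions at zero, with remainder of order $m$, of $e^{-t/2}$ on $t\ge0$ and of $\det(I+A)^{1/2}$ on $0\preceq A\preceq I$. They show that $e^{-|N(ru)/r|^2/2}$ and $J(ru)$ are expandable, with constant term $1$.

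Integrating against $\gamma_1$, whose tails contribute $O(r^s)$, gives
\[
K_rp_0(x)=p_0(x)+\sum_{1\le j<m}a_j(x)r^j+O(r^s),
\]
with $a_j(x)$ independent of $r$. The coefficients $c_l$ cancel the middle sum.
\end{proof}

Fix a sequence that is dense, in Hausdorff distance, among the supports of members of $\mathcal P(s,\beta,L)$. Let $\Mhat$ be its first element with
\[
\max_i\dist(X_i,\Mhat)\le n^{-\beta/d},\qquad \sup_{y\in\Mhat}\min_i|y-X_i|\le2\epsilon .
\]
Such an element exists on the event $\mathcal E$ that every point of $\M$ is within $\epsilon$ of the data. If none exists, take the first element of the sequence. Hats will mark the volume, projections and charts of $\Mhat$.

\begin{lemma}\label{lem:vol}
On $\mathcal E$, the nearest point projection $\Pi$ onto $\M$ restricts to a $C^1$ diffeomorphism $\Mhat\to\M$. Its Jacobian $J_\Pi$ satisfies
\[
|y-\Pi y|+|J_\Pi(y)-1|\lesssim r(\Pi y)^\beta\qquad(y\in\Mhat).
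\]
Here $r(\cdot)$ is a random function on $\M$ with $r(x)\lesssim\epsilon$ on $\mathcal E$ and $\E[r(x)^\beta\mathbf 1_{\mathcal E}]\lesssim n^{-\beta/d}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: The local spacing.} By equivalence of norms and scaling, there is $C_2=C_2(d,\beta)\ge1$ such that
\begin{equation}\label{eq:markov}
r\sup_{|u|\le2r}\|\nabla Q(u)\|\le C_2\sup_{|u|\le r}|Q(u)|
\end{equation}
for all $r>0$ and all polynomials $Q$ on $\R^d$ of degree less than $\beta$. Testing against unit vectors extends this to vector-valued $Q$. Put $\kappa=1/(2C_2)$.

Let $r(x)$ be the least $r\in\{2^jn^{-1/d}:j\ge0\}$ such that every point of $\M\cap B(x,2r)$ is within $\kappa r$ of the data. On $\mathcal E$ we have $r(x)\le2\epsilon/\kappa$. If the condition fails at some $r\le1$, then one of $O(1)$ fixed balls of radius $\kappa r/2$ centered in $\M$ contains no data. This has probability at most $Ce^{-cnr^d}$. Hence
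\[
\E[r(x)^\beta\mathbf 1_{\mathcal E}]\lesssim n^{-\beta/d}\Big(1+\sum_{j\ge0}2^{j\beta}e^{-c2^{jd}}\Big)\lesssim n^{-\beta/d}.
\]

\noindent\textbf{Step 2: Distance and angle.} By Federer's criterion \cite[Theorem 4.18]{federer}, the last inequality in \eqref{eq:geo} means that points within distance less than $1/(2L)$ of $\M$ have a unique nearest point. Fix $y\in\Mhat$, and put $x=\Pi y$ and $r=r(x)$. Then $|x-y|\le2\epsilon$. The map
\[
\Phi(z)=\widehat P_y^\perp(z-y)-\widehat N_y\big(\widehat P_y(z-y)\big),\qquad z\in B(y,\rho),
\]
is $2$-Lipschitz and vanishes on $\Mhat\cap B(y,\rho)$. By the chain rule, $\psi=\Phi\circ\Psi_x$ has bounded $C^\beta$ norm on $|u|<\rho/4$. Let $Q$ be its Taylor polynomial at $0$ of degree $\lceil\beta\rceil-1$.

For each $|u|\le r$, there is a data point $\Psi_x(u')$ with $|u'-u|\le\kappa r$. There $|\psi(u')|\le2n^{-\beta/d}\le2r^\beta$, so $|Q(u')|\lesssim r^\beta$. By \eqref{eq:markov},
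\[
\sup_{|u|\le r}|Q|\le Cr^\beta+\tfrac12\sup_{|u|\le r}|Q| .
\]
Using \eqref{eq:markov} again, we get $|\Phi(x)|\lesssim r^\beta$ and $\|\nabla\Phi(x)P_x\|\lesssim r^{\beta-1}$.

Let $\theta=\|\widehat P_y-P_x\|$. It equals $\|\widehat P_y^\perp P_x\|$, because the two tangent spaces have the same dimension. Since $\|\nabla\Phi(x)-\widehat P_y^\perp\|\le L|x-y|$, we have $\theta\lesssim r^{\beta-1}+|x-y|=o(1)$. Also $x-y\perp T_x$, so $|\widehat P_y(x-y)|\le\theta|x-y|$. This gives $|\Phi(x)|\ge(1-\theta-L|x-y|)|x-y|\ge|x-y|/2$. Therefore
\[
|x-y|\lesssim r^\beta,\qquad\theta\lesssim r^{\beta-1}.
\]

\noindent\textbf{Step 3: The Jacobian.} Near a $C^2$ manifold, $\Pi$ is $C^1$ and $\nabla\Pi(y)=(I-A)^{-1}P_x$, where $A$ is the shape operator in the direction $y-x$ \cite{leobacher}. Here $\|A\|\le L|y-x|$. The singular values of $P_x$ on the tangent space of $\Mhat$ at $y$ lie in $[\sqrt{1-\theta^2},1]$. So $J_\Pi(y)=1+O(|x-y|+\theta^2)=1+O(r^\beta)$, and $\Pi$ is a local diffeomorphism from $\Mhat$ to $\M$.

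If $y'\in\Mhat$ also projects to $x$, then $y'-y\perp T_x$ and $|y'-y|\le4\epsilon$. By \eqref{eq:geo} for $\Mhat$, we have $|y'-y|\le\theta|y'-y|+L|y'-y|^2$, which forces $y'=y$. The image $\Pi(\Mhat)$ is open and closed in $\M$, and every point of $\M$ is within $4\epsilon$ of it. Distinct components of $\M$ are at least $\rho$ apart, so the image is all of $\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\textbf{Step 1: Upper bound.} Put $\tilde p=\Kt\phat_0$, and define the signed measures
\[
\tilde\mu=\big(2\tilde p-\Kt(\tilde p\Vhat)\big)\Vhat,\qquad \mu^*=\big(2\tilde p-\Kt(\tilde pV)\big)V .
\]
Only $\tilde\mu$ can be computed from the data. The bias of $\mu^*$ against $f\in\F$ is $-\langle(I-\Kt)f,(I-\Kt)p_0\rangle_V$. So Lemmas \ref{lem:bias}, \ref{lem:high} and \ref{lem:var} give $\E\|\mu^*-p_0\|_\F\lesssim h^{s+1}$.

Work on the event of Lemma \ref{lem:sample} for $r=h,2h,\dots,mh$. With $\zeta=\Vhat-V$, symmetry of the kernel gives
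\[
\tilde\mu(f)-\mu^*(f)=\zeta\Big(2f\tilde p-f\,\Kt(\tilde pV)-\tilde p\,\Kt(f\Vhat)\Big).
\]
By \eqref{eq:reg}, the functions $\tilde p$, $\Kt(\tilde pV)$ and $\Kt(f\Vhat)$ are $O(1)$ on $\R^D$, with Hessians $O(h^{-2})$. By Lemmas \ref{lem:sample} and \ref{lem:grad}(b), the first two have gradient $O(\ell_n)$ on $\M$. By Lemma \ref{lem:grad}(b) applied on $\Mhat$, the third has gradient $O(1)$ on $\Mhat$.

Each segment $[y,\Pi y]$, $y\in\Mhat$, has length $O(\epsilon^2)=O(h^2)$. So the integrand $G$ above is $O(1)$ and $O(\ell_n)$-Lipschitz along these segments. By Lemma \ref{lem:vol} and a change of variables,
\[
|\zeta(G)|=\Big|\int\big(G(y)-G(\Pi y)J_\Pi(y)\big)\,d\Vhat(y)\Big|\lesssim\ell_n\int r(x)^\beta\,dV(x).
\]
The right side does not depend on $f$. Its expectation on our event is $O(\ell_nn^{-\beta/d})$, which is $O(n^{-\beta/d}+h^{s+1})$ by \eqref{eq:ell}.

To obtain a probability measure, fix a $W_1$-dense sequence of probability measures on $B(0,L)$. Let $\hat\mu$ be the first one whose $\F$-distance to $\tilde\mu$ is within $1/n$ of the infimum. Then $W_1(\hat\mu,p_0)\le2\|\tilde\mu-p_0\|_\F+1/n$. Off our event the loss is at most $2L$, which contributes $O(1/n)$. This proves the upper bound.

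\noindent\textbf{Step 2: Reduction of the lower bound.} We use Assouad's lemma \cite[Chapter 2]{tsybakov} in the following form. Suppose that distributions $p_\tau$, $\tau\in\{0,1\}^M$, satisfy $W_1(p_\tau,p_{\tau'})\ge\Delta|\tau-\tau'|_1$. Suppose also that $\mathrm{TV}(p_\tau^{\otimes n},p_{\tau'}^{\otimes n})\le\frac12$ whenever $|\tau-\tau'|_1=1$. Then the minimax risk is at least $M\Delta/8$.

For small $r$, choose $M\asymp r^{-d}$ points $x_j$ on the unit sphere $\mathbb S^d\subset\R^{d+1}\subset\R^D$, at mutual distance at least $4r$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi_j(x)=\chi(|x-x_j|/r)$.

\noindent\textbf{Step 3: Perturbing the density.} Take a unit tangent vector $e_j$ at $x_j$, and let $\psi_j(x)=\chi_j(x)\langle x-x_j,e_j\rangle/r$. By reflection, $\psi_j$ integrates to zero on the sphere. The densities
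\[
p_\tau=\Big(1+r^s\sum_j\tau_j\psi_j\Big)\Big/V(\mathbb S^d)
\]
belong to $\mathcal P(s,\beta,L)$ for large $L$. Testing with the $O(1)$-Lipschitz function $r\sum_j(\tau_j-\tau'_j)\psi_j$ gives $\Delta\asymp r^{s+1+d}$. Neighboring distributions have $\chi^2$ divergence $O(r^{2s+d})$. So $r=cn^{-1/(2s+d)}$ is admissible for small $c$, and the risk is at least of order $n^{-(s+1)/(2s+d)}$.

\noindent\textbf{Step 4: Perturbing the manifold.} Let $b_\tau=r^\beta\sum_j\tau_j\chi_j$, and now let $p_\tau$ be uniform on
\[
\M_\tau=\{(1+b_\tau(x))x:x\in\mathbb S^d\}.
\]
This is the zero set of $|z|-1-b_\tau(z/|z|)$ in the shell $\frac12<|z|<2$ of $\R^{d+1}$. That function has bounded $C^\beta$ norm, and its gradient is $z/|z|+O(r)$. By the implicit function theorem, $p_\tau\in\mathcal P(s,\beta,L)$ for large $L$, uniformly in $\tau$ and small $r$.

If $\tau_j\ne\tau'_j$, the part of $\M_\tau$ above $B(x_j,r/4)$ is at distance at least $r^\beta$ from $\M_{\tau'}$. Indeed, points of $\M_{\tau'}$ above $B(x_j,r/2)$ differ from it in norm by $r^\beta$, and all others are at distance at least $r/4$. Testing with $\dist(\cdot,\M_{\tau'})$ gives $\Delta\asymp r^{\beta+d}$. Neighboring manifolds coincide outside sets of volume $O(r^d)$, so their uniform laws are at total variation distance $O(r^d)$. Hence $r=cn^{-1/d}$ is admissible, and the risk is at least of order $n^{-\beta/d}$.
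\end{proof}

\end{document}
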